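\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\def\dist{\mathrm{dist}}
\def\Re{\mathrm{Re}\,}
\def\Id{\mathrm{Id}}
\def\md{\mathrm{md}}
\def\R{\mathbb{R}}
\def\Nbb{\mathbb{N}}
\def\Z{\mathbb{Z}}
\def\C{\mathbb{C}}
\def\T{\mathbb{T}}
\def\E{\mathbb{E}}
\def\Nc{\mathcal{N}}
\def\Hc{\mathcal{H}}
\def\eqdef{\stackrel{\mathrm{def}}{=}}

\title{Spurious minimizers in non uniform Fourier sampling\\ at a constant sampling rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning $M$ off-the-grid Fourier sampling locations for signals of length $N$ is a nonconvex problem. Gossard, de Gournay and Weiss showed that separated peaks of the power spectrum create many local minimizers. Their condition forces $M<\sqrt N$ and certifies at most $e^{2\sqrt N}$ minimizers up to permutation.
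We replace it by a condition that depends on neither $M$ nor $N$. This gives exponentially many minimizers in $N$, up to permutation, when $M$ is a small constant fraction of $N$.
For back-projection, the count is optimal up to a constant factor per sample.
Finally, we show that Gaussian datasets satisfy the condition with high probability, and that the minimizers obtained for them are far from globally optimal.
\end{abstract}

\section{Introduction}

In magnetic resonance imaging, it has become common to fit the sampling locations to a training set by gradient descent. The outcome depends noticeably on the initialization \cite{bayes}. It is therefore natural to ask how many local minimizers the reconstruction error has.

The only rigorous answer that we know of is due to Gossard, de Gournay and Weiss \cite[Theorem 1]{GGW}. They consider three linear reconstructors and a power spectrum with $K$ peaks at mutual distance at least $\delta$. If $\delta$ is large enough, every choice of $M$ peaks produces a local minimizer. Their proof compares the depth of one peak with the total interaction energy of all the samples, so $\delta$ has to exceed $M$. As the frequency domain has length $N$, the result is confined to $M<\sqrt N$, where the sampling rate $M/N$ tends to zero. Its hypotheses are verified in \cite{GGW} for one signal, whose Fourier transform is a cosine.

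Related landscapes arise in spike deconvolution \cite{TA,FC,KFL}. In particular, the noiseless pseudo-inverse cost below is a variable projection objective, as studied in \cite{KFL}. These works describe the basin around the true spikes when the data are close to a sum of $M$ exponentials. They do not count the other minimizers.

We show here that a \emph{constant} separation of the peaks suffices, whatever the number of samples. The difficulty is that two samples at distance $d$ exert a force of order $1/d$ on each other, which is not summable. As a result, some choices of peaks carry no critical point at all when $\delta$ is small compared with $\log M$. We prove that every choice of peaks can nevertheless be turned into a local minimizer by discarding a fraction $O(1/\delta)$ of them. We then apply this result to the cosine of \cite{GGW} and to Gaussian datasets.

The proof borrows several ideas. Viewing the cost as a perturbation of the captured spectral energy is the idea of \cite{GGW}. Continuing configurations of particles in wells by a contraction is the anti-integrable limit of Aubry and Abramovici \cite{AA}; see \cite{BM} for algebraically decaying interactions. Giving up some mass to make a singular integral bounded is classical for linear operators and fractional densities \cite{DO}. Our problem is nonlinear and a sample cannot be split. We therefore use a multiscale version of the argument by which Azrieli and Shmaya \cite{AS} find approximate pure equilibria of games, namely a fixed point theorem combined with concentration of measure.

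\section{Notation}

We keep the conventions of \cite{GGW}. The integer $N$ is even, $\Nc=\{-N/2,\dots,N/2-1\}$ and $\iota^2=-1$. Frequencies belong to the torus $\T=\R/N\Z$, with distance $\dist$, and $|t|=\dist(t,0)$ for $t\in\T$. The smallest distance between two points of a family $Z$ is $\md(Z)$. For $u\in\C^N$ and a scheme $\Xi=(\xi_1,\dots,\xi_M)\in\T^M$, we set
\[
\hat u(t)\eqdef\frac1{\sqrt N}\sum_{n\in\Nc}u[n]e^{-2\iota\pi tn/N},
\qquad
A(\Xi)_{n,m}\eqdef\frac1{\sqrt N}e^{2\iota\pi\xi_mn/N}.
\]
The Gram matrix $A(\Xi)^*A(\Xi)$ has entries $D(\xi_m-\xi_{m'})$, where
\begin{equation}\label{eq:D}
D(t)\eqdef\frac1N\sum_{n\in\Nc}e^{-2\iota\pi tn/N}=\sin(\pi t)\,q(t),
\qquad q(t)\eqdef\frac1N\Big(\cot\frac{\pi t}N+\iota\Big).
\end{equation}
Unless stated otherwise, $C$ is an absolute constant that may change from line to line. For $j\le3$, we have $|q^{(j)}(t)|\le C|t|^{-1-j}$ and $|D^{(j)}(t)|\le C/(1+|t|)$. Since the discrete Fourier transform is unitary,
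\begin{equation}\label{eq:interp}
\hat u(t)=\sum_{l\in\Nc}D(t-l)\hat u(l),\qquad \sum_{l\in\Nc}|D(t-l)|^2=1 .
\end{equation}
The $C^2$ norm of a function $f$ is $\max_{j\le2}\sup\|f^{(j)}\|$. For a binary vector $x$, the number of ones is $|x|$. The \emph{influence} of the coordinate $i$ on a function of $x$ is the largest change that can be caused by flipping $x_i$.

\section{Preliminaries}

\subsection{The setting}

Let $u_1,\dots,u_P\in\C^N$ be a dataset. The measurements are $A(\Xi)^*u_p+w$, where the noise $w$ is centered and $\E ww^*=\sigma^2\Id$. Writing $A=A(\Xi)$, the reconstructors of \cite{GGW} are the back-projection, the pseudo-inverse and the Tikhonov method with parameter $\lambda>0$:
\[
R_1=A,\qquad R_2=(A^*)^+,\qquad R_3=(1+\lambda)(AA^*+\lambda\Id)^{-1}A .
\]

\begin{definition}[Cost function]
For $i\in\{1,2,3\}$, let
\[
J_i(\Xi)\eqdef\frac1{2P}\sum_{p=1}^P\E_w\big\|R_i(A^*u_p+w)-u_p\big\|_2^2 .
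\]
The letter $J$ stands for any of these functions. A local minimizer is \emph{nondegenerate} if the Hessian is positive definite there.
\end{definition}

We gather the data in $v(t)\eqdef P^{-1/2}(\hat u_p(t))_{p\le P}\in\C^P$. The average power spectral density is $\rho\eqdef\|v\|^2$. For a single signal, $v=\hat u$ and $\rho=|\hat u|^2$.

\subsection{Elementary observations}

It is convenient to index a scheme $\Xi=(\xi_k)_{k\in S}$ by a subset $S$ of $\{1,\dots,K\}$. Let $E\eqdef A^*A-\Id$, and assume in this subsection that $\|E\|\le1/2$. The three reconstructors then have the form
\[
R=AQ,\qquad Q=(\Id+\tau E)^{-1},
\]
with $\tau=0$, $\tau=1$ and $\tau=1/(1+\lambda)$ respectively.

We treat the noise as additional signals. Let $\Hc=\C^P\oplus\C^K$, let $(e_k)$ be the canonical basis of the second summand, and set $y_k(t)\eqdef v(t)+\sigma e_k$. Matrices indexed by $S$ act on $\Hc^S$. In this space, define
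\begin{equation}\label{eq:ab}
\mathbf v=(v(\xi_k))_{k},\qquad \mathbf y=(y_k(\xi_k))_{k},\qquad \alpha=Q\mathbf y,\qquad \beta=Q(\alpha+E\alpha-\mathbf v).
\end{equation}

\begin{proposition}\label{prop:cost}
With $J_0=\frac1{2P}\sum_p\|u_p\|_2^2$, we have
\begin{equation}\label{eq:J}
J(\Xi)=J_0-\Re\langle\alpha,\mathbf v\rangle+\tfrac12\langle(\Id+E)\alpha,\alpha\rangle .
\end{equation}
Consequently,
\begin{equation}\label{eq:Japprox}
\Big|J(\Xi)-J_0-\frac12\sum_{k\in S}\big(\sigma^2-\rho(\xi_k)\big)\Big|\le C\|E\|\sum_{k\in S}\big(\sigma^2+\rho(\xi_k)\big).
\end{equation}
\end{proposition}
\begin{proof}
Expand the square, as in \cite[Proposition 4]{GGW}. The $\C^P$ components of \eqref{eq:J} give the noiseless cost. The $\C^K$ components give $\frac{\sigma^2}2\mathrm{tr}(Q(\Id+E)Q)=\frac12\E\|Rw\|_2^2$. The estimate follows from $\|Q-\Id\|\le2\|E\|$.
\end{proof}

The sample $k$ feels the others only through the pair of functions $z_k=(\varphi_k,\psi_k)$ given by
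\begin{equation}\label{eq:field}
\varphi_k(t)=\sum_{l\in S\setminus\{k\}}D(t-\xi_l)\alpha_l,\qquad
\psi_k(t)=\sum_{l\in S\setminus\{k\}}D(t-\xi_l)\beta_l .
\end{equation}
We call $z_k$ the \emph{field} at $k$. For any pair $z=(\varphi,\psi)$ of $\Hc$-valued functions, set
\begin{align*}
\tilde\alpha_k(t,z)&\eqdef y_k-\tau\varphi,\\
\tilde\beta_k(t,z)&\eqdef\tilde\alpha_k-v+\varphi-\tau\psi,\\
\Gamma_k(t,z)&\eqdef\Re\big[\langle v',\varphi-\tau\psi\rangle+\langle\varphi',\tilde\alpha_k-\tau\tilde\beta_k\rangle-\tau\langle\psi',\tilde\alpha_k\rangle\big],
\end{align*}
where the right-hand sides are evaluated at $t$.

\begin{proposition}[A local form of the gradient]\label{prop:grad}
For $k\in S$, we have $\alpha_k=\tilde\alpha_k(\xi_k,z_k)$, $\beta_k=\tilde\beta_k(\xi_k,z_k)$ and
\begin{equation}\label{eq:grad}
\frac{\partial J}{\partial\xi_k}(\Xi)=-\frac12\rho'(\xi_k)+\Gamma_k(\xi_k,z_k).
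\end{equation}
\end{proposition}
\begin{proof}
The first two identities restate \eqref{eq:ab}, because $(E\alpha)_k=\varphi_k(\xi_k)$ and $(E\beta)_k=\psi_k(\xi_k)$. Write $\partial=\partial/\partial\xi_k$. The matrix $Q$ is Hermitian and $\partial\alpha=Q(\partial\mathbf v-\tau(\partial E)\alpha)$, so \eqref{eq:J} gives
\[
\partial J=\Re\langle\partial\mathbf v,\beta-\alpha\rangle-\tau\Re\langle(\partial E)\alpha,\beta\rangle+\tfrac12\langle(\partial E)\alpha,\alpha\rangle .
\]
Since $D(-t)=\overline{D(t)}$, we have
\[
\langle(\partial E)\alpha,\beta\rangle=\langle\varphi_k'(\xi_k),\beta_k\rangle+\langle\alpha_k,\psi_k'(\xi_k)\rangle,
\qquad
\langle(\partial E)\alpha,\alpha\rangle=2\Re\langle\varphi_k'(\xi_k),\alpha_k\rangle .
\]
It remains to use $\beta_k-\alpha_k=(-v+\varphi_k-\tau\psi_k)(\xi_k)$ and $\rho'=2\Re\langle v',v\rangle$.
\end{proof}

\section{Theoretical issues}

\subsection{Spurious minimizers}

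By \eqref{eq:grad}, a sample can rest near a peak of $\rho$ if its field is small. We first show that the fields are small on average. We then explain how to make all of them small.

Let $Z=\{\zeta_1,\dots,\zeta_K\}\subset\T$ with $K\ge2$ and $\md(Z)\ge\delta>0$. Let $I_k=[\zeta_k-r,\zeta_k+r]$ with $0<r\le1$. For positions $\xi\in\prod_kI_k$ and amplitudes $a\in\Hc^K$, define
\[
F_k(\xi,a)\eqdef\sum_{l\ne k}D(\cdot-\xi_l)a_l\in C^2(I_k;\Hc).
\]
For a family $a=(a_k)$ of elements of normed spaces, we use the norms $\|a\|_2$, $\|a\|_\infty$ and
\[
\|a\|_{(i)}\eqdef\Big(\sum_k\big(\omega_{ik}^{5/6}\|a_k\|\big)^8\Big)^{1/8},\qquad\omega_{ik}\eqdef1+\frac{\dist(\zeta_i,\zeta_k)}\delta .
\]

\begin{proposition}[Bounds on the fields]\label{prop:fields}
Assume that $\delta\ge4$. Let $\|\cdot\|_*$ be $\|\cdot\|_2$ or one of the norms $\|\cdot\|_{(i)}$. Then
\begin{align}
\|F(\xi,a)\|_*&\le C\delta^{-1}\|a\|_*,\label{eq:F1}\\
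\|F(\xi,a)-F(\xi',a)\|_*&\le C\delta^{-1}\|a\|_\infty\|\xi-\xi'\|_*.\label{eq:F2}
\end{align}
If $a$ has at most $M$ nonzero entries, then
\begin{equation}\label{eq:F3}
\|F(\xi,a)\|_\infty\le C\delta^{-1}\log(2M)\|a\|_\infty .
\end{equation}
\end{proposition}
The proof is given in Section~\ref{sec:proof_fields}. Evaluating $F_k$ at $\xi_k$ in \eqref{eq:F1} gives $\|E\|\le C/\delta$, which is the large sieve bound used in \cite{GGW}, up to the constant.

In the next statement, $x$ should be thought of as the set of occupied peaks and $f_k(x)$ as the size of the field at $k$.

\begin{proposition}[Selection]\label{prop:select}
Let $M\ge1$, $0<\kappa\le1$, $\epsilon>0$ and $\bar M=M+\lfloor\kappa M\rfloor$. Let $d$ be the cyclic distance on $\Z/\bar M\Z$. For $k\in\Z/\bar M\Z$, let $f_k:\{0,1\}^{\Z/\bar M\Z}\to[0,\infty)$. Assume that the influence of $i$ on $f_k$ is at most $\epsilon(1+d(i,k))^{-5/6}$ for all $i,k$, and that $\sum_kf_k(x)^2\le\epsilon^2\bar M$ for all $x$. Then there is an $x$ with $|x|=M$ such that
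\[
f_k(x)\le C\epsilon/\kappa\quad\text{whenever }x_k=1 .
\]
\end{proposition}
The proof is given in Section~\ref{sec:proof_select}. We can now state the main result.

\begin{definition}[Trap]
A set $S\subset\{1,\dots,K\}$ is a \emph{trap} if the cost $J$ with $|S|$ samples has a nondegenerate local minimizer in the interior of $\prod_{k\in S}I_k$.
\end{definition}

\begin{theorem}[Minimizers under a constant separation]\label{thm:main}
There is an absolute constant $C_0$ with the following property. Assume that, for some $c,B>0$,
\begin{enumerate}[i)]
\item the points $\zeta_1,\dots,\zeta_K$ are critical points of $\rho$ and $\md(Z)\ge\delta$;
\item on each $I_k$, we have $\rho''\le-c$ and $\max(\sigma,\|v\|,\|v'\|,\|v''\|)\le B$;
\item the number $\displaystyle\kappa\eqdef\frac{C_0B^2}{c\,r\,\delta}$ is at most $1$.
\end{enumerate}
Let $M\ge1$ and $\bar M=M+\lfloor\kappa M\rfloor$. The following holds for each of $J_1$, $J_2$ and $J_3$.
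\begin{enumerate}[(a)]
\item Every set of $\bar M$ indices contains a trap of cardinality $M$. If $K\ge\bar M$, the number of nondegenerate local minimizers of $J$ on $\T^M$ is at least
\begin{equation}\label{eq:count}
M!\binom KM\Big/\binom{\bar M}M\ \ge\ M!\cdot\max\left\{\binom KM\Big(\frac\kappa{2e}\Big)^{\kappa M},\ \Big(\frac K{2M}\Big)^M\right\}.
\end{equation}
\item If $\kappa\log(2M)\le1$, every set of $M$ indices is a trap. There are then at least $M!\binom KM$ nondegenerate local minimizers.
\end{enumerate}
\end{theorem}

The proof is given in Section~\ref{sec:proof_main}. Let us compare this statement with \cite[Theorem 1]{GGW}. That theorem yields $M!\binom KM$ local minimizers. It assumes that $\rho(\zeta_k+h)\le\rho(\zeta_k)-ch^2/2$ for $|h|\le r$, together with an inequality which implies
\[
\frac{cr^2}2>\frac1\delta\sum_{k\in S}\big(\rho(\zeta_k)+\sigma^2\big)\quad\text{whenever }|S|=M .
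\]
Since $\rho\ge0$, the first assumption gives $\rho(\zeta_k)\ge cr^2/2$, so the second forces $\delta>M$. As $M\le K\le N/\delta$, it follows for every signal that
\[
M<\sqrt N\qquad\text{and}\qquad\binom KM\le\frac{N^M}{(M!)^2}\le e^{2\sqrt N}.
\]
Part (b) reaches the same count with a separation of order $\log M$ instead of $M$. Part (a) removes the dependence on $M$ altogether. Its price is a factor $(\kappa/2e)^\kappa$ per sample, which tends to $1$ as $\delta$ grows.

Hypothesis ii) covers all the peaks considered in \cite{GGW}. Indeed, they satisfy $\rho''(\zeta_k)\le-c$. With $V=\max\rho$, Bernstein's inequality gives $\|v^{(j)}\|\le\pi^j\sqrt V$ and $|\rho^{(j)}|\le(2\pi)^jV$. Hence ii) holds with curvature $c/2$, radius $c/(16\pi^3V)$ and $B=\max(\sigma,\pi^2\sqrt V)$. Condition iii) then follows from $\delta\ge CV(V+\sigma^2)/c^2$. We have not optimized $C_0$, so the explicit condition of \cite{GGW} can be milder for small $M$.

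For the signal of \cite[Corollary 1]{GGW}, we obtain the following result.

\begin{corollary}\label{cor:cos}
Let $N\in4\Nbb$, $P=1$ and $\hat u(t)=\cos(\pi t/2)$. There is an $\eta\ge1/(C(1+\sigma^2))$ such that, for $1\le M\le\eta N$, each $J_i$ has at least
\[
M!\,\Big(\frac{2\eta N}M\Big)^M\ge\Big(\frac{2\eta N}e\Big)^M
\]
nondegenerate local minimizers. For $M=\lfloor\eta N\rfloor$, at least $2^{\lfloor\eta N\rfloor}$ of them are distinct up to permutation.
\end{corollary}
\begin{proof}
We have $\rho''(t)=-\frac{\pi^2}2\cos(\pi t)$. Hence ii) holds at the even integers with $r=1/4$, $c=3$ and $B=3+\sigma$. Let $\delta$ be the smallest positive even integer satisfying iii), and set $\eta=1/(8\delta)$. Take $\zeta_k=k\delta$ for $1\le k\le K=\lfloor N/\delta\rfloor$. Since $\eta N\ge1$, we have $K\ge4\eta N\ge\bar M$. Apply \eqref{eq:count} and $M!\ge(M/e)^M$.
\end{proof}

\subsection{Sharpness of Theorem~\ref{thm:main}}

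For back-projection, the count of Corollary~\ref{cor:cos} can only be improved by a constant factor per sample.

\begin{proposition}[An upper bound]\label{prop:upper}
For any dataset and any $\sigma$, the function $J_1$ has at most $(4N)^M$ critical points with invertible Hessian in $\T^M$.
\end{proposition}
\begin{proof}
By \eqref{eq:J}, up to an additive constant,
\begin{equation}\label{eq:J1}
J_1(\Xi)=-\frac12\sum_k\rho(\xi_k)+\frac12\sum_{k\ne l}\big\langle D(\xi_k-\xi_l)v(\xi_l),v(\xi_k)\big\rangle .
\end{equation}
This is a Laurent polynomial in the variables $X_k=e^{2\iota\pi\xi_k/N}$. Each monomial involves at most two variables, with exponents in $[-N,N]$. Its exponent vector thus lies in the $\ell^1$ ball $\Pi$ of radius $2N$, whose volume is $(4N)^M/M!$. By the Bernstein--Kushnirenko theorem \cite{Ber}, $M$ Laurent polynomials with exponents in $\Pi$ have at most $M!\,\mathrm{vol}(\Pi)$ isolated common zeros in $(\C\setminus\{0\})^M$. A critical point with invertible Hessian is such a zero for the polynomials $X_k\,\partial J_1/\partial X_k$.
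\end{proof}

Next, the logarithm in part (b) is necessary. In particular, part (a) would be false if no peak could be discarded.

\begin{proposition}[A set of peaks without critical point]\label{prop:log}
Take the signal of Corollary~\ref{cor:cos}. Let $r=1/8$, let $\delta$ be a positive multiple of $4$, and let $\zeta_k=k\delta$ for $1\le k\le M$, with $N\ge4M\delta$. If $\log M\ge C\delta$, then $J_1$ has no critical point in $I_1\times\dots\times I_M$.
\end{proposition}
\begin{proof}
Let $\Xi$ belong to this box and set $t_l=\xi_M-\xi_l$. By \eqref{eq:D} and \eqref{eq:J1},
\[
\frac{\partial J_1}{\partial\xi_M}=\sum_{l<M}v(\xi_l)\big[\pi v(\xi_M)\cos(\pi t_l)+v'(\xi_M)\sin(\pi t_l)\big]\Re q(t_l)+O(1).
\]
The remainder collects $-\rho'(\xi_M)/2$ and the terms containing $q'(t_l)=O(t_l^{-2})$. On the box, $v\ge0.98$, $|v'|\le0.31$ and $\cos(\pi t_l)\ge0.7$. The coefficient of $\Re q(t_l)$ is therefore at least $1$. Moreover $0<t_l\le N/4$, so $\Re q(t_l)\ge1/(4t_l)\ge1/(8(M-l)\delta)$. Thus $\partial J_1/\partial\xi_M\ge(\log M)/(8\delta)-O(1)>0$.
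\end{proof}

\section{The effect of random datasets}

So far, we have not shown that the hypotheses hold for typical signals, nor that the local minimizers are worse than the global ones. The next theorem does both. It also bears on the suggestion, made in \cite[Section 5.1]{GGW}, that averaging over a large dataset removes minimizers.

\begin{theorem}[Gaussian datasets]\label{thm:gauss}
Let $s:\R/\Z\to[0,1]$ be a nonzero Lipschitz function and let $\sigma\ge0$. There are $\eta>0$ and $N_0$, depending only on $s$ and $\sigma$, with the following property. Let $N\ge N_0$ and $1\le P\le N$. Assume that the coefficients $\hat u_p(k)$, for $k\in\Nc$ and $p\le P$, are independent centered circular complex Gaussian variables of variance $s(k/N)$. Then, with probability at least $1-e^{-\eta N}$, for all $1\le M\le\eta N/\sqrt P$, each $J_i$ has at least
\[
M!\,\Big(\frac{2\eta N}{M\sqrt P}\Big)^M
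\]
nondegenerate local minimizers $\Xi$ such that $J_i(\Xi)\ge\inf J_i+\eta M/\sqrt P$. If $s$ is not constant, they even satisfy $J_i(\Xi)\ge\inf J_i+\eta M$.
\end{theorem}

The proof is given in Section~\ref{sec:proof_gauss}. The profile $s$ may be smooth and unimodal. For fixed $P$ and $M=\lfloor\eta N/\sqrt P\rfloor$, the excess error is of order $N$, which is the order of the expected energy of a signal. Moreover, in the range $P\le N$, at least $2^M$ spurious schemes survive until the size of the dataset exceeds $(\eta N/M)^2$.

\section{Conclusion}

The combinatorial family of minimizers found in \cite{GGW} persists when the number of samples is proportional to the signal length. It is present for typical Gaussian signals and, for back-projection, its size is optimal up to a constant factor per sample. The sampling rates that we cover are small constants, and the proof does not reach a rate such as $1/2$. Higher dimensions and nonlinear reconstructors also remain open.

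\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:fields}}\label{sec:proof_fields}

Write $d_{kl}=\dist(\zeta_k,\zeta_l)$. On each side of $\zeta_k$, the $j$-th point of $Z$ is at distance at least $j\delta$. Together with the decay of $D$, $D'$ and $D''$, this gives \eqref{eq:F3}.

Let $G$ and $T$ be the matrices with zero diagonal and off-diagonal entries $G_{kl}=d_{kl}^{-2}$ and $T_{kl}=q(\zeta_k-\zeta_l)$. We claim that their operator norms for $\|\cdot\|_*$ satisfy
\begin{equation}\label{eq:GT}
\|G\|_*\le C\delta^{-2},\qquad\|T\|_*\le C\delta^{-1}.
\end{equation}
For $k\ne l$, we have $\omega_{ik}/\omega_{il}\le\omega_{kl}\le2d_{kl}/\delta$. After conjugation by the weights, the entries of $G$ are thus at most $2\delta^{-2}(d_{kl}/\delta)^{-7/6}$. The row and column sums are at most $C\delta^{-2}$, and Schur's test gives the first bound.

For the second one, let $\mathcal Tf(t)=\mathrm{p.v.}\int_\T q(t-t')f(t')\,dt'$. This is the conjugate function of $f$ plus $\iota$ times its mean. We use the theorem of Hunt, Muckenhoupt and Wheeden \cite{HMW}: for $1<p<\infty$ and a weight $W$ in the class $A_p$, conjugation is bounded on $L^p(W)$, with a bound depending only on $p$ and the $A_p$ constant of $W$. The same is true of the mean, by H\"older's inequality. These bounds are invariant under dilation, hence independent of $N$. They extend to $\Hc$-valued functions, as one sees by applying them to a Gaussian linear combination of the coordinates.

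For $\|\cdot\|_2$, take $p=2$ and $W=1$. For $\|\cdot\|_{(i)}$, take $p=8$ and $W(t)=\max(1,|t-\zeta_i|/\delta)^{20/3}$. The power weight $|t|^{20/3}$ is in $A_8$ because $20/3<7$. The $A_p$ constant of a maximum of two weights is at most the sum of their constants. Hence the $A_8$ constant of $W$ is bounded absolutely.

Let $U_l$ be the arc of length $\delta/2$ centered at $\zeta_l$, and let $f=\sum_la_l\mathbf 1_{U_l}$. Then $\|f\|_{L^p(W)}\le C\delta^{1/p}\|a\|_*$. Let $t$ be in the middle half of $U_k$. Since $\Re q$ is odd, $|\mathcal T\mathbf 1_{U_k}(t)|\le C$. For $t'\in U_l$ and $l\ne k$, we have $|q(t-t')-T_{kl}|\le C\delta G_{kl}$. Therefore
\[
\frac\delta2\|(Ta)_k\|\le\|\mathcal Tf(t)\|+C\|a_k\|+C\delta^2\sum_lG_{kl}\|a_l\| .
\]
Taking the $L^p(W)$ norm over the union of the middle halves gives $\delta\|Ta\|_*\le C\|a\|_*$. This proves \eqref{eq:GT}.

For $t\in I_k$, $t'\in I_l$ and $k\ne l$, write $D(t-t')=\sin(\pi(t-t'))T_{kl}+\varepsilon_{kl}(t,t')$. By \eqref{eq:D}, the function $\varepsilon_{kl}$ and its derivatives up to order $3$ are bounded by $CG_{kl}$. Moreover,
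\[
F_k(\xi,a)(t)=\sin(\pi t)\sum_lT_{kl}\cos(\pi\xi_l)a_l-\cos(\pi t)\sum_lT_{kl}\sin(\pi\xi_l)a_l+\sum_{l\ne k}\varepsilon_{kl}(t,\xi_l)a_l .
\]
Since sine and cosine are bounded and Lipschitz, \eqref{eq:F1} and \eqref{eq:F2} follow from \eqref{eq:GT}.\qed

\subsection{Proof of Proposition~\ref{prop:select}}\label{sec:proof_select}

We first work with a hierarchical distance. For distinct integers $i,k\ge0$, let $\ell(i,k)$ be the largest $j\ge0$ such that $\lfloor i/2^j\rfloor\ne\lfloor k/2^j\rfloor$. Set $\ell(k,k)=0$.

\begin{lemma}\label{lem:pure}
There is an absolute constant $C_1$ with the following property. Let $g_0,\dots,g_{n-1}$ be real functions of $x=(x_0,\dots,x_{n-1})\in\{0,1\}^n$. Assume that the influence of $i$ on $g_k$ is at most $2^{-3\ell(i,k)/4}$ for all $i,k$. Then there is an $x$ such that
\[
g_k(x)\le C_1\ \text{ if }x_k=1,\qquad g_k(x)\ge-C_1\ \text{ if }x_k=0 .
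\]
\end{lemma}

\begin{proof}
Adding dummy variables and zero functions, we may assume that $n=2^h$. A \emph{block} of level $j$ is a dyadic interval of $2^j$ indices. Let $\Lambda_j(k)$ be the block of level $j$ containing $k$, and let $\Lambda'_j(k)=\Lambda_{j+1}(k)\setminus\Lambda_j(k)$. Then $\ell(i,k)=j$ for $i\in\Lambda'_j(k)$.

Let $\chi$ be the continuous function equal to $1$ on $(-\infty,1]$, to $0$ on $[2,\infty)$, and affine in between. For $j\ge0$, set
\[
t_j=t_0\,2^{-j/16},\qquad p_{j+1}=2^{j+3}\exp\big(-2t_0^2\,2^{j/8}\big).
\]
We fix the absolute constant $t_0$ so large that $\sum_{i\ge1}8^ip_i\le1/2$.

Let $\mathcal G$ be the set of families $\gamma=(\gamma_{k,j})_{0\le k<n,\,0\le j\le h}$ with the following properties: $\gamma_{k,j}$ is a real function on $\{0,1\}^{\Lambda_j(k)}$, it is bounded in absolute value by $\max_l\|g_l\|_\infty$, and each $i$ has influence at most $2^{-3\ell(i,k)/4}$ on it. This is a nonempty compact convex subset of a finite-dimensional space. One should think of $\gamma_{k,j}$ as a prediction of $g_k$ from the variables in $\Lambda_j(k)$.

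\medskip\noindent\emph{Step 1: measures on the blocks.}
Given $\gamma\in\mathcal G$, we define a probability measure $\mu_\Lambda$ on $\{0,1\}^\Lambda$ for every block $\Lambda$, by induction on the level. If $\Lambda$ has level $j$, we denote by $\nu_\Lambda$ the product of the measures $\mu$ attached to its sub-blocks of level $\lfloor j/4\rfloor$.

At level $0$, the measure $\mu_{\{k\}}$ gives mass $\chi(\gamma_{k,0}(1))$ to $x_k=1$. Now let $\Lambda$ have level $j+1$, with halves $\Lambda^-$ and $\Lambda^+$. For $k\in\Lambda$, define a function on $\{0,1\}^{\Lambda_j(k)}$ by averaging over the other half:
\[
\bar\gamma_{k,j}(\cdot)=\int\gamma_{k,j+1}(\cdot,x')\,d\nu_{\Lambda'_j(k)}(x').
\]
For $x\in\{0,1\}^\Lambda$, set
\[
W_\Lambda(x)=\chi\Big(t_j^{-1}\max_{k\in\Lambda}\big|\gamma_{k,j+1}(x)-\bar\gamma_{k,j}(x_{\Lambda_j(k)})\big|\Big),
\qquad
\mu_\Lambda=\frac{W_\Lambda}{m_\Lambda}\,\mu_{\Lambda^-}\otimes\mu_{\Lambda^+},
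\]
where $m_\Lambda$ is the normalizing constant.

\medskip\noindent\emph{Step 2: the construction is well defined.}
We prove by induction that $m_\Lambda\ge1-p_i$ for blocks of level $i\ge1$. Suppose that this holds up to level $j\ge0$, and put $j'=\lfloor j/4\rfloor$. For $i>j'$ we have $j-i<3i$, so
\[
\prod_{i=j'+1}^j(1-p_i)^{2^{j-i}}\ge1-\sum_{i\ge1}8^ip_i\ge\frac12 .
\]
All the weights $W$ are at most $1$. Unfolding the definition down to level $j'$ therefore gives
\begin{equation}\label{eq:dom}
\mu_{\Lambda'}\le2\nu_{\Lambda'}\quad\text{for every block $\Lambda'$ of level }j .
\end{equation}

We now use McDiarmid's inequality \cite{McD}: a function of independent variables with bounded differences $b_1,b_2,\dots$ deviates from its mean by more than $t$ with probability at most $2\exp(-2t^2/\sum b_i^2)$. Let $\Lambda$ have level $j+1$. Fix $k\in\Lambda$ and the variables in $\Lambda_j(k)$. Under $\nu_{\Lambda'_j(k)}$, the function $\gamma_{k,j+1}$ depends on $2^{j-j'}$ independent sub-blocks. Each of them changes it by at most $2^{j'-3j/4}$, so
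\[
\sum b_i^2\le2^{j'-j/2}\le2^{-j/4}.
\]
Hence $|\gamma_{k,j+1}-\bar\gamma_{k,j}|>t_j$ with probability at most $2\exp(-2t_0^22^{j/8})$. By \eqref{eq:dom}, this probability is at most doubled under $\mu_{\Lambda'_j(k)}$. Integrate over the fixed variables and sum over the $2^{j+1}$ indices $k$. We find that $W_\Lambda=1$ with probability at least $1-p_{j+1}$ under $\mu_{\Lambda^-}\otimes\mu_{\Lambda^+}$. This completes the induction.

\medskip\noindent\emph{Step 3: a fixed point.}
Set $\bar\gamma_{k,h}=g_k$. Averaging preserves the bounds that define $\mathcal G$, so $\gamma\mapsto\bar\gamma$ maps $\mathcal G$ to itself. This map is continuous, because $\chi$ is continuous and $m_\Lambda\ge1/2$. By Brouwer's theorem, it has a fixed point $\gamma=\bar\gamma$.

For this $\gamma$, take a point $x$ of positive mass for the measure $\mu$ of the block of level $h$. Then $W_\Lambda(x_\Lambda)>0$ for every block of positive level, and $\mu_{\{k\}}(\{x_k\})>0$ for every $k$. The first property gives, by telescoping,
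\[
|g_k(x)-\gamma_{k,0}(x_k)|\le2\sum_{j\ge0}t_j .
\]
If $x_k=1$, the second property gives $\gamma_{k,0}(1)<2$. If $x_k=0$, it gives $\gamma_{k,0}(1)>1$, and the influence bound yields $\gamma_{k,0}(0)>0$. The lemma follows with $C_1=2+2\sum_jt_j$.
\end{proof}

We turn to the proposition. If $\kappa M\le8$, any $x$ with $|x|=M$ works, since $f_k\le\epsilon\sqrt{2M}\le4\epsilon/\kappa$. Assume from now on that $\kappa M>8$.

\paragraph{Separating the blocks.}
Let $n=M+\lceil\kappa M/4\rceil\le(1+3\kappa/8)M$. Then $(1+\kappa/4)n\le(1+7\kappa/8)M\le\bar M$. For $0\le m<n$, define
\[
\vartheta(m)=m+\Big\lfloor\frac\kappa{64}\sum_{j\ge0}2^{9j/10}\lfloor m/2^j\rfloor\Big\rfloor .
\]
This map is strictly increasing. Since $\sum_j2^{-j/10}<15$, we have
\[
0\le\vartheta(m)\le(1+15\kappa/64)n\le\bar M-\kappa n/64 .
\]
Let $m<m'$ and $\ell=\ell(m,m')$. The term $j=\ell$ shows that $\vartheta(m')-\vartheta(m)\ge\kappa2^{9\ell/10}/64$. The other arc between these two points has length at least $\kappa n/64$, and $n\ge2^\ell$. Hence
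\[
d(\vartheta(m),\vartheta(m'))\ge\frac\kappa{64}2^{9\ell/10}.
\]
Set the coordinates outside the range of $\vartheta$ to zero, and relabel the others, and their functions, by $0,\dots,n-1$. The influence of $i$ on $f_k$ is now at most $\epsilon'2^{-3\ell(i,k)/4}$, where $\epsilon'=64\epsilon/\kappa$.

\paragraph{Choosing about $M$ indices.}
Consider the functions
\[
g_k(x)=\max\big\{f_k(x)/\epsilon'-1,\ n^{-3/4}(|x|-M)\big\}-C_1 .
\]
They satisfy the hypothesis of Lemma~\ref{lem:pure}, since $n\ge2^{\ell(i,k)}$. Let $x$ be given by the lemma.

Suppose that $|x|<M$. The second term of the maximum is then negative, so $f_k(x)\ge\epsilon'$ whenever $x_k=0$. There are more than $\kappa M/4$ such indices. This gives $\sum_kf_k(x)^2\ge1024\,\epsilon^2M/\kappa>\epsilon^2\bar M$, a contradiction.

Thus the excess $X=|x|-M$ is nonnegative, and some coordinate equals $1$. At every such coordinate, $g_k(x)\le C_1$ gives
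\[
f_k(x)\le(2C_1+1)\epsilon'\qquad\text{and}\qquad X\le2C_1n^{3/4}\le CM^{3/4}.
\]

\paragraph{Removing the excess.}
If $X\ge1$, let $b=\lfloor(M+X)/X\rfloor\ge M/X$. List the ones of $x$ in increasing order and delete those of ranks $b,2b,\dots,Xb$. The deleted indices are at mutual distance at least $b$ in $\Z/\bar M\Z$. By the original influence bound, each $f_k$ changes by at most
\[
2\epsilon\sum_{j=0}^{X-1}(1+jb)^{-5/6}\le2\epsilon\big(1+6X^{1/6}b^{-5/6}\big)\le2\epsilon\big(1+6XM^{-5/6}\big)\le C\epsilon .
\]
Exactly $M$ ones remain, and $f_k\le C\epsilon/\kappa$ at each of them.\qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof_main}

Dividing the signals and $\sigma$ by $B$ does not change $\kappa$, so we assume that $B=1$. Then $c\le|\rho''|\le4$ on $I_k$. Hypothesis iii) gives $c\delta\ge C_0$ and $\delta\ge C_0/4$. The constants $C$ below do not depend on $C_0$, which we take large. In particular, $\delta\ge4$ and $\|E\|\le C/\delta\le1/2$ on every box $\prod_{k\in S}I_k$. The cost $J$ is therefore smooth on these boxes, and Proposition~\ref{prop:grad} applies.

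\paragraph{Step 1: one sample in a given field.}
Let $\mathcal Y_k=C^2(I_k;\Hc)^2$. For $t\in I_k$ and $z$ in the unit ball of $\mathcal Y_k$, the maps $\tilde\alpha_k$, $\tilde\beta_k$ and $\Gamma_k$ are bounded by $C$ and are $C$-Lipschitz in $(t,z)$. Every term of $\Gamma_k$ contains a factor depending linearly on $z$, so
\[
|\Gamma_k(t,z)|+|\partial_t\Gamma_k(t,z)|\le C\|z\| .
\]
Let $\theta=cr/C_2$, where the absolute constant $C_2\ge4$ is so large that the right-hand side is at most $cr/4$ for $\|z\|\le\theta$. For such $z$, the function
\begin{equation}\label{eq:onebody}
t\mapsto-\tfrac12\rho'(t)+\Gamma_k(t,z)
\end{equation}
has derivative at least $c/4$ on $I_k$. It is negative at $\zeta_k-r$ and positive at $\zeta_k+r$. It therefore has a unique zero $\xi_k^\circ(z)$, which lies in the interior of $I_k$ and is $C/c$-Lipschitz in $z$. Set
\[
\alpha_k^\circ(z)=\tilde\alpha_k(\xi_k^\circ(z),z),\qquad\beta_k^\circ(z)=\tilde\beta_k(\xi_k^\circ(z),z).
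\]
We extend these three maps to $\mathcal Y_k$ by composing them with the radial retraction onto the ball of radius $\theta$, which is $2$-Lipschitz. The extensions are $C/c$-Lipschitz, and $\alpha_k^\circ$ and $\beta_k^\circ$ are bounded by $C$.

\paragraph{Step 2: self-consistent fields.}
For $x\in\{0,1\}^K$, define a map of $\prod_{k\le K}\mathcal Y_k$ to itself by
\[
\Phi_x(z)=\Big(F\big(\xi^\circ(z),x\alpha^\circ(z)\big),\ F\big(\xi^\circ(z),x\beta^\circ(z)\big)\Big).
\]
Here the maps of Step 1 and the products with $x$ act coordinatewise. By \eqref{eq:F1} and \eqref{eq:F2}, its Lipschitz constant for each norm $\|\cdot\|_*$ is at most $C/(c\delta)\le1/2$. Let $z(x)$ be its unique fixed point, and let $f_k(x)=\|z_k(x)\|$. From \eqref{eq:F1} and \eqref{eq:F3}, we get
\begin{equation}\label{eq:fbounds}
\sum_{k=1}^Kf_k(x)^2\le\frac{C|x|}{\delta^2},\qquad\max_kf_k(x)\le\frac{C\log(2M)}\delta\quad\text{if }|x|=M .
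\end{equation}
Suppose that $x$ and $x'$ differ only at $i$. The amplitudes in $\Phi_x(z(x))$ and $\Phi_{x'}(z(x))$ then differ only at $i$, where $\omega_{ii}=1$. The contraction property and \eqref{eq:F1} give
\[
\|z(x)-z(x')\|_{(i)}\le2\|\Phi_x(z(x))-\Phi_{x'}(z(x))\|_{(i)}\le C/\delta .
\]
Consequently,
\begin{equation}\label{eq:influence}
|f_k(x)-f_k(x')|\le C\delta^{-1}\omega_{ik}^{-5/6}.
\end{equation}

\paragraph{Step 3: small fields give a trap.}
Let $x$ be the indicator of a nonempty set $S$, and assume that $f_k(x)\le\theta$ for all $k\in S$. We show that $S$ is a trap.

For $k\in S$, let $\xi_k$, $\alpha_k$ and $\beta_k$ be the values of $\xi_k^\circ$, $\alpha_k^\circ$ and $\beta_k^\circ$ at $z_k(x)$. The retraction is inactive at these indices. The fixed point equation says that $z_k(x)$ is given by \eqref{eq:field}. Hence
\[
\alpha=\mathbf y-\tau E\alpha,\qquad\beta=\alpha-\mathbf v+E\alpha-\tau E\beta .
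\]
So $\alpha$ and $\beta$ are the vectors \eqref{eq:ab} of the scheme $\Xi=(\xi_k)_{k\in S}$, and the $z_k(x)$ are its true fields. By \eqref{eq:grad} and the definition of $\xi_k^\circ$, we have $\nabla J(\Xi)=0$.

To bound the Hessian, let a dot denote the derivative at $\Xi$, in a direction $h\in\R^S$, of the quantities \eqref{eq:ab} and \eqref{eq:field}. The first two identities of Proposition~\ref{prop:grad} give $\|\dot\alpha_k\|+\|\dot\beta_k\|\le C(|h_k|+\|\dot z_k\|)$. Since $\|\alpha\|_\infty+\|\beta\|_\infty\le C$, the bounds \eqref{eq:F1} and \eqref{eq:F2} give
\[
\|\dot z\|_2\le\frac C\delta\big(\|\dot\alpha\|_2+\|\dot\beta\|_2+\|h\|_2\big)\le\frac C\delta\big(\|h\|_2+\|\dot z\|_2\big).
\]
As $\delta$ is large, $\|\dot z\|_2\le C\|h\|_2/\delta$. Now differentiate \eqref{eq:grad} and use the lower bound on the derivative of \eqref{eq:onebody}:
\[
\langle\nabla^2J(\Xi)h,h\rangle\ge\frac c4\|h\|_2^2-C\|h\|_2\|\dot z\|_2\ge\Big(\frac c4-\frac C\delta\Big)\|h\|_2^2\ge\frac c8\|h\|_2^2 .
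\]
Thus $S$ is a trap.

\paragraph{Step 4: counting.}
Recall that $1/\delta=\kappa cr/C_0$. If $\kappa\log(2M)\le1$ and $|x|=M$, then \eqref{eq:fbounds} gives $f_k(x)\le Ccr/C_0\le\theta$ for all $k$. This proves (b).

For (a), fix $\bar M$ indices, number them in their cyclic order on $\T$, and set the other coordinates of $x$ to zero. Then $\omega_{ik}\ge1+d(i,k)$. By \eqref{eq:fbounds} and \eqref{eq:influence}, Proposition~\ref{prop:select} applies with $\epsilon=C/\delta$. It provides a subset of cardinality $M$ on which
\[
f_k(x)\le\frac C{\kappa\delta}=\frac{Ccr}{C_0}\le\theta .
\]
By Step 3, this subset is a trap.

A trap of cardinality $M$ lies in $\binom{K-M}{\bar M-M}$ sets of cardinality $\bar M$. The number of such traps is therefore at least
\[
\binom K{\bar M}\Big/\binom{K-M}{\bar M-M}=\binom KM\Big/\binom{\bar M}M=\prod_{i=0}^{M-1}\frac{K-i}{\bar M-i}\ge\Big(\frac K{2M}\Big)^M .
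\]
The intervals $I_k$ are disjoint, so different traps and different orderings give different minimizers. Finally, let $j=\lfloor\kappa M\rfloor$. If $j\ge1$, then $\binom{\bar M}M\le(2eM/j)^j\le(2e/\kappa)^{\kappa M}$. If $j=0$, then $\binom{\bar M}M=1$. This proves \eqref{eq:count}.\qed

\subsection{Proof of Theorem~\ref{thm:gauss}}\label{sec:proof_gauss}

In this proof, constants may depend on $s$ and $\sigma$, but not on $N$, $P$ or $M$. Choose arcs $U,U'\subset\R/\Z$ of positive length and numbers $0<m_0\le m_1\le m_2$ such that
\[
m_0\le s\le m_1\ \text{on }U,\qquad s\ge m_2\ \text{on }U'.
\]
If $s$ is not constant, we choose them with $m_1<m_2$. Write $s_k=s(k/N)$.

Let $I=[-1/6,1/6]$ and
\[
\phi(t)=|D(t)|^2=\sum_{|n|<N}\frac{N-|n|}{N^2}\cos\frac{2\pi nt}N .
\]
On $I$, all these cosines are at least $1/2$. Hence $1/2\le\phi\le1$ and $-\phi''\ge\frac{\pi^2}3(1-N^{-2})\ge2$ on $I$. Also $\phi'(0)=0$.

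For $k/N\in U\cup U'$, consider on $I$ the functions
\[
v_k=v(k+\cdot),\qquad\tilde\rho_k=\sqrt P\,\big(\|v_k(\cdot)\|^2/s_k-1\big).
\]
Given $H\ge1$, we say that $k$ is \emph{$H$-good} if
\begin{equation}\label{eq:good}
\|v_k\|_{C^2}\le H\qquad\text{and}\qquad\min_{h\in[H,2H]}\|\tilde\rho_k-h\phi\|_{C^2}\le H/20 .
\end{equation}
In that case, $\tilde\rho_k''\le-H$ and $0.4H\le\tilde\rho_k\le3H$ on $I$, while $|\tilde\rho_k'(0)|\le H/20$. So $\rho$ has a critical point within $1/20$ of $k$. On the interval of radius $r=1/10$ around this point,
\begin{equation}\label{eq:peak}
\rho''\le-\frac{m_0H}{\sqrt P},\qquad s_k\Big(1+\frac{0.4H}{\sqrt P}\Big)\le\rho\le s_k\Big(1+\frac{3H}{\sqrt P}\Big).
\end{equation}

\paragraph{Step 1: the probability of a peak.}
Let $\mathcal A_k\subset C^2(I;\C^P)$ be the set of functions $v_k$ that satisfy \eqref{eq:good} with both right-hand sides halved. We claim that there is an $H_0\ge1$ such that, for each $H\ge H_0$, the probability that $v_k\in\mathcal A_k$ has a positive lower bound independent of $k$, $N$ and $P$.

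By \eqref{eq:interp}, $v_k=Dg+\Delta$, where $g=v(k)$ and $\Delta(t)=\sum_{l\ne k}D(t+k-l)v(l)$ is independent of $g$. The variable $h=\sqrt P(\|g\|^2/s_k-1)$ is a normalized sum of $P$ centered standard exponential variables. The probability that $h\in[H,2H]$ is positive for each $P$, and it has a positive limit by the central limit theorem. It is thus bounded below in terms of $H$ only. We condition on a value of $g$ in this event, so that $\|g\|^2\le3H$. We have
\[
\tilde\rho_k-h\phi=\frac{\sqrt P}{s_k}\Big[2\Re\langle Dg,\Delta\rangle+\big(\|\Delta\|^2-\E\|\Delta\|^2\big)+\big(\E\|\Delta\|^2-s_k(1-\phi)\big)\Big].
\]
By \eqref{eq:interp}, the third term in the bracket is $\sum_{l\ne k}(s_l-s_k)\phi(\cdot+k-l)$. Since $s$ is Lipschitz and $P\le N$, its $C^2$ norm is at most $C(\log N)/N\le C/\sqrt P$.

For $j\le3$ and $t\in I$, the coordinates of $\Delta^{(j)}(t)$ are centered Gaussian variables of variance at most $C/P$. The $P$ coordinate processes are independent. Hence the first two terms, and their derivatives up to order $3$, have second moments at most $CH/P$ at each $t$. We now use the Sobolev inequality
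\begin{equation}\label{eq:sob}
\|f\|_{C^2}^2\le C\sum_{j\le3}\int_I\|f^{(j)}\|^2 .
\end{equation}
Conditionally on $g$, it gives $\E\|\tilde\rho_k-h\phi\|_{C^2}^2\le CH$ and $\E\|v_k\|_{C^2}^2\le CH$, with $C$ independent of $H$. By Markov's inequality, $v_k\in\mathcal A_k$ with conditional probability at least $1-C/H$. This proves the claim.

\paragraph{Step 2: the number of peaks.}
We use $H=H_0$ on $U$ and $H=10H_0$ on $U'$. Fix one of these two cases. For functions bounded by $H$ in $C^2$, the map $v_k\mapsto\tilde\rho_k$ is $C\sqrt P$-Lipschitz. There is thus a constant $d_0>0$ such that $k$ is $H$-good whenever $\dist_{C^2}(v_k,\mathcal A_k)<d_0/\sqrt P$. Define $Y\ge0$ by
\[
Y^2=\sum_k\Big(1-\frac{\sqrt P}{d_0}\dist_{C^2}(v_k,\mathcal A_k)\Big)_+^2,
\]
where $k/N$ ranges over the chosen arc. The number of $H$-good indices is at least $Y^2$. By Step 1, $\E Y^2\ge\eta_1N$ for some $\eta_1>0$ and all large $N$.

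For any dataset, \eqref{eq:sob} and Parseval's identity give
\[
\sum_{k\in\Nc}\|v_k\|_{C^2}^2\le C\sum_{j\le3}\int_\T\|v^{(j)}\|^2\le\frac CP\sum_{p,k}|\hat u_p(k)|^2 .
\]
Apply this to the difference of two datasets. It shows that $Y$ is a $C$-Lipschitz function of the underlying standard Gaussian vector. By Gaussian concentration \cite{Led}, $\mathbb P(|Y-\E Y|>t)\le2e^{-t^2/C}$. In particular, $Y$ has bounded variance, so $(\E Y)^2\ge\eta_1N-C$. For large $N$, it follows that, with probability at least $1-e^{-\eta_2N}$ for some $\eta_2>0$, each of the two arcs carries at least $\eta_1N/4$ good indices. We work on this event.

\paragraph{Step 3: spurious minimizers.}
Let $\delta=\lceil C_3\sqrt P\rceil$, with $C_3$ to be chosen. In each arc, keep every $(\delta+1)$-th good index. The associated critical points form two sets $Z$ and $Z'$, each with min distance at least $\delta$. For $\eta$ small in terms of $C_3$ and for $N$ large, each has at least $\max(2,4\eta N/\sqrt P)$ elements.

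By \eqref{eq:good} and \eqref{eq:peak}, the set $Z$ satisfies i) and ii) of Theorem~\ref{thm:main} with
\[
r=1/10,\qquad c=m_0H_0/\sqrt P,\qquad B=\max(10H_0,\sigma).
\]
Hypothesis iii) holds if $C_3$ is large. For $M\le\eta N/\sqrt P$, the bound \eqref{eq:count} gives the announced number of nondegenerate local minimizers. All their samples are within $r$ of $Z$.

Let $\Xi$ be one of them, and let $\Xi'$ consist of $M$ distinct points of $Z'$. By \eqref{eq:peak}, $\rho\le m_1(1+3H_0/\sqrt P)$ on $\Xi$ and $\rho\ge m_2(1+4H_0/\sqrt P)$ on $\Xi'$. Both schemes satisfy $\|E\|\le C/\delta$ and $\rho\le B^2$ at their samples. Hence \eqref{eq:Japprox} gives, for $C_3$ large,
\[
J(\Xi)-J(\Xi')\ge\frac M2\Big(m_2-m_1+\frac{m_1H_0}{\sqrt P}\Big)-\frac{CB^2M}\delta\ge\frac M2(m_2-m_1)+\frac{m_1H_0M}{4\sqrt P}.
\]
Both lower bounds on $J(\Xi)-\inf J$ follow after decreasing $\eta$.\qed

\end{document}
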